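# Combinatorial Integral Approximation under Mode-Specific Minimum Up Times

Claude

*Autonomous unpublished manuscript*

**Abstract** The combinatorial integral approximation (CIA) decomposition solves mixed-integer optimal control problems by rounding a relaxed control. If each mode has its own minimum up time, the known guarantee for this step replaces all up times by the longest one. We determine the cost of individual up times $\tau_1\ge\dots\ge\tau_n$. On an equidistant grid whose step divides them, the worst-case integrality gap of the rounding problem, taken over all horizons, equals
$$\max_{1\le k\le n-1}\frac{\tau_1+\dots+\tau_{k-1}+\tau_k/2}{k}.$$
In the same setting, four families of linear inequalities characterize all mode-wise lower and upper bounds on the accumulated control deviation that can be guaranteed. A variant of next forced rounding attains these bounds, and constant relaxed controls show that no others are possible. For deterministic rules with a finite, sufficiently long lookahead, the best guarantee is instead $\Lambda=\max_k\tau_k(1+\frac12+\dots+\frac1k)$, up to an error of order $\tau_1\log(2\Lambda/\tau_1)$.

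**Keywords** Mixed-integer optimal control · minimum dwell time constraints · rounding · chairman assignment · discrepancy

**Mathematics Subject Classification** 49M25 · 90C11 · 93C30 · 11K38

## 1 Introduction

We study the rounding step for control problems with $n\ge2$ modes,
$$\min_{x,\omega}\ \Phi(x(t_f))\quad\text{s.t.}\quad \dot x=\sum_{i=1}^n\omega_i f_i(x),\quad x(0)=x_0,\quad \omega(t)\in\{0,1\}^n,\quad\sum_{i=1}^n\omega_i(t)=1,$$
in which mode $i$, once switched on, must stay on for at least $C_i$ time units. The CIA decomposition [10] first computes a relaxed control $\alpha$ with values in the simplex. It then looks for a feasible binary control $\omega$ with small deviations
$$\theta_i(t):=\int_0^t(\alpha_i-\omega_i)\,\mathrm ds .$$
Under regularity assumptions, these deviations bound the error in the state [9]. Following [14], we call $\max_{i,t}|\theta_i(t)|$ the *integrality gap*.

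The modes of a plant can have very different up times: a compressor may need minutes where a bypass valve needs seconds. We ask which deviations can be guaranteed for the individual modes, given the whole vector $(C_1,\dots,C_n)$.

### 1.1 Related work

Without dwell times and on a unit grid, the rounding step is the chairman assignment problem. Its optimal constant is $c_n:=\frac{2n-3}{2n-2}$. Tijdeman [11] proved the lower bound, using constant frequencies, and Meijer [8] proved the upper bound. Tijdeman [12] later attained it with an earliest deadline rule, which Berthé et al. [3] study with two thresholds and a free starting point.

Liu and Reis [7] analyze this rule for steps of unequal length. In their model the length belongs to the step, whereas in ours it depends on the selected mode. They also give a computer-verified example with three modes that forces a deviation of $1.32$ over some time interval. This answers a question of Angel et al. [1], who asked whether a bound of $1$ can always be met.

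Mode-dependent lengths occur in fair queueing. Bennett and Zhang [2] track a processor sharing schedule so that no flow falls behind by more than the longest packet overall, or gets ahead by more than its own longest packet. These bounds correspond to one point of the region determined below. Lookahead in the approximation of fluid schedules is studied in [13] for a server with speedup.

### 1.2 Results for the CIA decomposition

Zeile, Robuschi and Sager [14] extended next forced rounding [5] and sum-up rounding (SUR) to dwell time constraints. They handle mode-specific up times by passing to $C_U=\max_iC_i$, and note that this can be suboptimal. We know of no sharper bound for this case. Table 1 lists the known results, where $\Delta$ is the step of an equidistant grid, $\bar\Delta$ is the largest step of a general grid, and $H_k:=\sum_{j=1}^k1/j$.

| Setting | Bound | Tightness |
|---|---|---|
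| No dwell times | $c_n\bar\Delta$ [8, 14, 7] | tight [11] |
| Common up time $C_U$ | $c_n(C_U+\bar\Delta)$ [14] | tight over a family of non-equidistant grids [14] |
| SUR, no dwell times | $(H_n-1)\Delta$ [4, 6] | optimal among deterministic online rules [4] |

**Table 1** Known bounds on the integrality gap.

### 1.3 Contribution

For equidistant grids, we characterize the bounds $-l_i\le\theta_i\le u_i$ that can be met for every relaxed control and every horizon (Theorems 1 and 2). The sufficient conditions hold on arbitrary grids. The algorithm and the pattern of its analysis come from [12, 5, 14, 7]. The inequalities, and the proof that they are necessary, are new to our knowledge.

Still on equidistant grids, we deduce the exact worst case for the integrality gap (Theorem 3), for every monotone norm of the mode-wise deviations, and for the deviation over time intervals. In the chairman assignment problem, the last value is $2-\frac1{n-1}$. We also obtain lower bounds for combined up and down times. Finally, we determine the leading term of the best guarantee for deterministic rules with a finite, sufficiently long lookahead (Theorem 4).

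### 1.4 Outline

Section 2 defines the rounding problem and Section 3 presents the algorithm. Section 4 contains the characterization and its consequences. Section 5 treats finite lookahead, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

### 1.5 Notations

We write $[n]:=\{1,\dots,n\}$. For a vector or vector-valued function $v$ and $S\subseteq[n]$, we put $v_S:=\sum_{i\in S}v_i$. The all-ones vector is $\mathbf 1$.

## 2 The Rounding Problem

Let $0=t_0<\dots<t_N=t_f$ be a grid. All controls are constant on each interval $[t_{j-1},t_j)$. Relaxed controls take values in the simplex, and binary controls take values in its vertices. We set
$$A_i(t):=\int_0^t\alpha_i\,\mathrm ds,\qquad W_i(t):=\int_0^t\omega_i\,\mathrm ds,$$
so that $\theta=A-W$ and $\theta_{[n]}=0$. The modes are numbered so that $C_1\ge\dots\ge C_n\ge0$.

**Definition 1 (Runs and feasibility)** A *run* of mode $i$ is a maximal interval on which $\omega_i=1$. It is *inner* if it neither starts at $0$ nor ends at $t_f$. A binary control is *feasible* if, for all $i$, every inner run of mode $i$ has length at least $C_i$.

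This is the up time constraint of [14] with $C_U$ replaced by $C_i$. Our algorithms also respect the up time of the first run, so the results remain valid if that is required.

We continue the grid beyond $t_f$ with step $\bar\Delta$, and continue $\alpha$ there by $\alpha_n=1$.

**Definition 2 (Block lengths and effective up times)** For a grid point $p$, let $\lambda_i(p)$ be the smallest positive number $\lambda\ge C_i$ such that $p+\lambda$ is a grid point. The *effective up time* of mode $i$ is $\tau_i:=\max_p\lambda_i(p)$.

We have $\tau_1\ge\dots\ge\tau_n>0$ and $\tau_i\le C_i+\bar\Delta$. On an equidistant grid, $\tau_i=\Delta\max\{1,\lceil C_i/\Delta\rceil\}$, and feasibility means that inner runs of mode $i$ have length at least $\tau_i$.

**Definition 3 (Universal box)** A *box* is a pair $l,u\in\mathbb R^n_{\ge0}$, with *widths* $d:=l+u$. A binary control *stays in the box* if $-l\le\theta(t)\le u$ on $[0,t_f]$. For a fixed step $\Delta$, the box is *universal* if, for every $N$ and every relaxed control on the equidistant grid with $N$ intervals, some feasible control stays in it.

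## 3 Mode-Specific Next Forced Rounding

The dwell time next forced rounding of [14] fixes a partition of the horizon into blocks before it selects any mode. In Algorithm 1, the selected mode determines the length of the next block.

**Definition 4 (Admissible mode and deadline)** Let $\omega$ be fixed up to a grid point $p<t_f$. Mode $i$ is *admissible* at $p$ if
$$A_i(p+\lambda_i(p))-W_i(p)-\lambda_i(p)\ge-l_i .$$
Its *deadline* $\mathcal N_i(p)$ is the first grid point $t\le t_f+\tau_1$ with $A_i(t)>W_i(p)+u_i$, and is $\infty$ if there is none.

> **Algorithm 1: Mode-specific next forced rounding**
>
> **Input:** Relaxed control $\alpha$, up times $C_i$, box $(l,u)$.
>
> 1. Set $p=0$.
> 2. Among the modes admissible at $p$, select a mode $i$ with the smallest deadline, breaking ties arbitrarily.
> 3. Activate $i$ on the *block* $[p,p+\lambda_i(p))$ and move $p$ to the end of this block.
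> 4. If $p<t_f$, go to step 2. Otherwise return $\omega$ on $[0,t_f]$.

## 4 Tight Bounds on the Integrality Gap

### 4.1 Characterization of the Universal Boxes

For a nonempty set of modes, let
$$h(S):=\tau_S-\min_{i\in S}\tau_i=\max_{z\in S}\tau_{S\setminus\{z\}}$$
be its total up time with the shortest one left out. Consider the conditions
$$
\begin{aligned}
d_i&\ge\tau_i &&\text{for } i\in[n], &&\text{(B1)}\\
d_S&\ge2h(S)+\tau_b &&\text{for } \emptyset\ne S\subsetneq[n],\ b\notin S, &&\text{(B2)}\\
u_S&\ge h(S) &&\text{for } \emptyset\ne S\subseteq[n], &&\text{(B3)}\\
l_{[n]}&\ge h([n]). && &&\text{(B4)}
\end{aligned}
$$

**Theorem 1 (Guarantee of Algorithm 1)** *Let any grid and any relaxed control be given. If the box satisfies (B1)–(B4), then Algorithm 1 is well defined and returns a feasible control that stays in the box.*

*Proof* See Appendix A.

**Theorem 2 (Universal boxes)** *On equidistant grids, a box is universal if and only if it satisfies (B1)–(B4). If one of the conditions fails, then there is a constant relaxed control for which, on every sufficiently long horizon, no feasible control stays in the box.*

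*Proof* See Appendix B.

The necessity proof must cover runs of every permitted length, and such runs can be staggered so that the deviations of different modes offset each other. We prevent this with the relaxed values $\varepsilon,\varepsilon^2,\varepsilon^3,\dots$, while one further mode receives the remainder. Each of these modes completes a cycle before the deviations of the rarer modes have grown noticeably. Hence there are times at which all of them are in effect just before a run, and times at which all are just after one. These two situations give the two copies of $h(S)$ in (B2).

### 4.2 Implications for the CIA Objective

For symmetric boxes, the conditions reduce to the polyhedron
$$P(\tau):=\Big\{\delta\in\mathbb R^n:\ \delta_i\ge\tfrac{\tau_i}2\ \text{ for } i\in[n],\quad \delta_S\ge h(S)+\tfrac{\tau_b}2\ \text{ for } S\neq\emptyset,\ b\notin S\Big\}.$$

**Lemma 1 (Symmetric boxes)** *The box $l=u=\delta$ satisfies (B1)–(B4) if and only if $\delta\in P(\tau)$.*

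*Proof* The inequalities defining $P(\tau)$ are (B1) and (B2). They imply (B3) for $S\ne[n]$. With $S=[n]\setminus\{1\}$ and $b=1$, they also give $\delta_{[n]}=\delta_S+\delta_1\ge h(S)+\tau_1=h([n])$. This is (B4) and the remaining case of (B3). □

**Theorem 3 (Exact worst-case integrality gap)** *On every grid, each relaxed control has a feasible rounding with integrality gap at most*
$$\Theta(\tau):=\max_{1\le k\le n-1}\frac{\tau_1+\dots+\tau_{k-1}+\tau_k/2}{k}\ \le\ \Theta(C)+\bar\Delta .$$
*On equidistant grids with any fixed step,*
$$\sup_{N,\alpha}\ \min_{\omega\text{ feasible}}\ \max_{i,t}|\theta_i(t)|=\Theta(\tau),$$
*and the supremum is unchanged if $\alpha$ is restricted to constant controls.*

*Proof* Let $|S|=k$ and $b\notin S$. Then $h(S)+\tau_b/2$ is a sum of the up times of $k$ distinct modes with weights $1,\dots,1,\frac12$. It is largest for $S=\{1,\dots,k-1,n\}$ and $b=k$. The case $k=1$ gives $\tau_1/2$ and so also covers the conditions $\delta_i\ge\tau_i/2$. Thus $s\mathbf 1\in P(\tau)$ if and only if $s\ge\Theta(\tau)$. The claims follow from Lemma 1, Theorems 1 and 2, and $\tau_i\le C_i+\bar\Delta$. □

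*Remark 1 (Comparison with a common up time)* We have $\tau_1/2\le\Theta(\tau)\le c_n\tau_1$, with equality on the right exactly when $\tau_1=\dots=\tau_{n-1}$. The shortest up time $\tau_n$ has no influence. For a common up time, the constant $c_n$ of [14] is tight on every equidistant grid, however fine.

*Remark 2 (Dwell time constraints in the relaxation)* A constant relaxed control is a convex combination of binary controls that never switch. It therefore belongs to every convex relaxation of the dwell time constraints. Imposing such a relaxation on $\alpha$, even the exact convex hull, cannot improve Theorem 2 or Theorem 3.

State error estimates weight the modes differently, so other criteria are also of interest. Put $e_i(\omega):=\max_t|\theta_i(t)|$, and call a norm *monotone* if $0\le v\le v'$ implies $\|v\|\le\|v'\|$.

**Corollary 1 (Monotone norms)** *On equidistant grids, every monotone norm satisfies*
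$$\sup_{N,\alpha}\ \min_{\omega\text{ feasible}}\|e(\omega)\|=\min_{\delta\in P(\tau)}\|\delta\| .$$

**Corollary 2 (Deviation over time intervals)** *On equidistant grids,*
$$\sup_{N,\alpha}\ \min_{\omega\text{ feasible}}\ \max_{i,\ s\le t}\Big|\int_s^t(\alpha_i-\omega_i)\Big|=2\Theta(\tau).$$
*For the chairman assignment problem, where $\tau_i=\Delta=1$, this value is $2-\frac1{n-1}$.*

Both corollaries are proved in Appendix B.3.

### 4.3 Implications for Combined Up and Down Times

A minimum down time $D$ requires any two runs of the same mode to be at least $D$ apart. When $D$ exceeds the up time, the tightness of the known bounds is left open in [14]. The controls behind Theorem 2 settle part of this range.

**Proposition 1 (Common up and down times)** *Let $n\ge3$. Let the common up time $\tau$ and the common down time $D\ge\tau$ be positive multiples of the step of an equidistant grid. The worst-case integrality gap $\theta^{\max}$ over all horizons satisfies*
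$$\max\Big\{\min\{\tau,c_nD\},\ \frac D2+\frac\tau4\Big\}\le\theta^{\max}\le c_nD .$$
*In particular, $\theta^{\max}=c_nD$ if $\tau\le D\le\tau/c_n$.*

*Proof* The upper bound is from [14]. It also follows from Theorem 3, because a common up time $D$ enforces the down time $D$. The lower bounds are proved in Appendix B.4. □

## 5 Sum-Up Rounding with Finite Lookahead

The deadlines in Algorithm 1 can lie arbitrarily far ahead, whereas in model predictive control only a window of $\alpha$ is known. In this section the grid is equidistant, and
$$\Lambda:=\max_{k\in[n]}\tau_kH_k\ \ge\ \tau_1 .$$

**Definition 5 (Lookahead)** A deterministic rounding rule has *lookahead* $L$ if, on each grid and for each $t$, its output on $[0,t)$ depends only on $\alpha$ restricted to $[0,t+L)$.

### 5.1 Grouped Sum-Up Rounding

In each step, SUR selects a mode with the largest deviation, counting the relaxed values of the current step. With $m$ modes and steps of length $T$, every deviation after every step is at most $(H_m-1)T$ [4, 6]. It is also at least $-T$, since the deviation of the selected mode is positive before $T$ is subtracted. We apply SUR separately to groups of modes with nearly equal up times.

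> **Algorithm 2: Grouped sum-up rounding**
>
> **Input:** Relaxed control $\alpha$, effective up times $\tau_i$.
>
> 1. Set $\kappa=1+\tau_1/\Lambda$. For $r=1,2,\dots$, let $T_r$ be the largest up time of an ungrouped mode, and let the group $G_r$ consist of all ungrouped modes with $\tau_i\ge T_r/\kappa$.
> 2. Whenever $A_{G_r}(t)$ first reaches a positive multiple of $T_r$, release a *job* of length $T_r$. Assign it to a mode $i\in G_r$ that maximizes $A_i(t)$ minus the total length of the earlier jobs of $i$.
> 3. Starting at time $0$, execute the jobs without pauses in the order of their release, breaking ties by $r$.

### 5.2 Rounding Gap Bounds

**Theorem 4 (Finite lookahead)** *On equidistant grids, the following hold.*

1. *Algorithm 2 has lookahead $\Lambda+\tau_1$. It returns a feasible control with integrality gap at most $\Lambda+2\tau_1$.*
2. *Every deterministic rule with finite lookahead that returns feasible controls has, for some horizon and some relaxed control, an integrality gap of at least $\Lambda-\tau_1\big(4+\ln(\Lambda/\tau_1)\big)$.*

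*Proof* Part 2 is proved in Appendix C. For part 1, note that the length of a job is a multiple of $\Delta$ and is at least the up time of its mode. The output is therefore feasible.

Since $T_{r+1}<T_r/\kappa$, we have
$$R:=\sum_rT_r\le\frac{\kappa\tau_1}{\kappa-1}=\Lambda+\tau_1 .$$
Let $V_i(t)$ be the total length of the jobs of mode $i$ released by time $t$. Step 2 gives $t-R<V_{[n]}(t)\le t$. By the left inequality, the job that starts at time $p$ is released by time $p+R$. This proves the lookahead claim. By the right inequality, all jobs released by time $t$ are finished by time $t$. Hence $W_i(t)\ge V_i(t)$ for all $i$, and these differences sum to less than $R$.

Within $G_r$, step 2 is SUR with step $T_r$. Between two releases, $A_i$ grows by at most $T_r$. So $-T_r\le A_i-V_i\le T_rH_{|G_r|}$ for $i\in G_r$, and
$$-\tau_1-R\le\theta_i\le T_rH_{|G_r|}.$$
Let $k$ be the largest index in $G_r$. Then $|G_r|\le k$ and $T_r\le\kappa\tau_k$, so the right-hand side is at most $\kappa\Lambda=\Lambda+\tau_1$. □

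The ratio of the two bounds tends to one as $\Lambda/\tau_1\to\infty$. With full knowledge of $\alpha$, by contrast, the gap is below $\tau_1$ for any number of modes.

## 6 Examples

Table 2 evaluates Theorem 3 for $\Delta=0.1$. We compare it with $c_n\tau_1$, which is the bound of [14] for up times aligned with the grid.

| Up times $\tau$ | $c_n\tau_1$ | Exact worst case $\Theta(\tau)$ | Maximizing $k$ |
|---|---|---|---|
| $(1,0.2,0.2)$ | $0.75$ | $0.55$ | 2 |
| $(1,0.1,0.1,0.1,0.1,0.1)$ | $0.9$ | $0.525$ | 2 |
| $(1,1,0.1,0.1,0.1,0.1)$ | $0.9$ | $0.75$ | 2 |
| $(1,0.9,0.8,0.7,0.6,0.5)$ | $0.9$ | $23/30$ | 3 |
| $(1,1,1,1,1,0.1)$ | $0.9$ | $0.9$ | 5 |

**Table 2** Worst-case integrality gaps for mode-specific up times.

In the first row, $P(\tau)$ is described by $\delta_i\ge0.5$ for all $i$, together with $\delta_1+\delta_2\ge1.1$ and $\delta_1+\delta_3\ge1.1$. Its minimal points are $(0.5+s,\,0.6-s,\,0.6-s)$ for $0\le s\le0.1$. A short up time thus does not give a mode a small deviation, because the mode may have to wait through a run of mode 1.

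## 7 Conclusions

On equidistant grids, the deviation bounds that can be guaranteed under mode-specific up times form an explicit polyhedron, and one rounding scheme attains all of its points. This scheme builds its runs from blocks of length $\tau_i$. The freedom to choose other run lengths therefore has no value in the worst case.

The lower bounds in Section 4 use very long horizons, and the exact gap for a prescribed horizon remains open. So does the exact gap for combined up and down times with $D>\tau/c_n$.

## A Proof of Theorem 1

**Lemma 2 (Sets of inadmissible modes)** *Suppose that no mode of $S\ne\emptyset$ is admissible at $p$, and let $\lambda:=\min_{i\in S}\lambda_i(p)$. Then*
$$A_S(q)-W_S(p)-(q-p)<h(S)-l_S\qquad\text{for all } q\ge p+\lambda .$$

*Proof* Each $i\in S$ satisfies $A_i(p+\lambda)\le A_i(p+\lambda_i(p))<W_i(p)+\lambda_i(p)-l_i$. We sum over $S$ and add $A_S(q)-A_S(p+\lambda)\le q-p-\lambda$. This bounds the left-hand side strictly by $\sum_{i\in S}\lambda_i(p)-\lambda-l_S$. If $z\in S$ attains $\lambda$, then $\sum_{i\in S}\lambda_i(p)-\lambda\le\tau_{S\setminus\{z\}}\le h(S)$. □

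*Proof of Theorem 1*

*The algorithm is well defined.* If no mode were admissible at $p$, Lemma 2 with $S=[n]$ would give $0<h([n])-l_{[n]}$, contrary to (B4). The output is feasible because every run is a union of blocks, up to truncation at $t_f$.

*Lower bounds.* The function $\theta_i$ starts at $0$. It is nonincreasing on blocks of mode $i$ and nondecreasing on all other blocks. By admissibility it is at least $-l_i$ at the end of each block of mode $i$. Hence $\theta_i\ge-l_i$ throughout.

*Upper bounds.* Suppose that an upper bound fails. By monotonicity on blocks, $\theta_j(q)>u_j$ for some mode $j$ and some block end $q\le t_f+\tau_1$. Call a block of mode $i$ starting at $s<q$ *due* if $\mathcal N_i(s)\le q$, that is, if $A_i(q)>W_i(s)+u_i$.

Let $[p,p')$ be the last block before $q$ that is not due, and let $b$ be its mode. If all blocks are due, put $p'=0$. Let $S$ consist of $j$ and all modes active in $[p',q)$.

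For $i\in S\setminus\{j\}$, the last block of $i$ before $q$ is due and has length at most $\tau_i$. Thus $\theta_i(q)>u_i-\tau_i$. Together with $\theta_j(q)>u_j$, this yields
$$\theta_S(q)>u_S-\tau_{S\setminus\{j\}}\ge u_S-h(S).\tag{A.1}$$
If all blocks are due, then $W_S(q)=q\ge A_S(q)$, and (A.1) contradicts (B3).

Otherwise, every $i\in S$ satisfies $A_i(q)>W_i(p)+u_i$, since $W_i$ is nondecreasing. Therefore $\mathcal N_i(p)\le q<\mathcal N_b(p)$. It follows that $b\notin S$ and, by the selection rule, that no mode of $S$ was admissible at $p$. For mode $j$, inadmissibility and (B1) give
$$A_j(p+\lambda_j(p))<W_j(p)+\tau_j-l_j\le W_j(p)+u_j<A_j(q).$$
So $q>p+\lambda_j(p)$, and Lemma 2 applies. Using $W_S(q)=W_S(p)+q-p'$, we obtain
$$\theta_S(q)<h(S)-l_S+(p'-p)\le h(S)-l_S+\tau_b.\tag{A.2}$$
Inequalities (A.1) and (A.2) imply $d_S<2h(S)+\tau_b$, which contradicts (B2). □

## B Proofs of the Lower Bounds in Section 4

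### B.1 Lemmata for Test Controls

For distinct modes $z,i_1,\dots,i_m$ with $m\ge1$, and for $0<\varepsilon\le\frac12$, the *test control* is the constant control
$$\alpha_{i_r}=\varepsilon^r\quad(r\in[m]),\qquad\alpha_z=1-\sum_{r=1}^m\varepsilon^r,\qquad\alpha_i=0\ \text{ otherwise.}$$
In this subsection, $\alpha$ equals a test control on an interval $I\subseteq[0,t_f]$, and $\omega$ is a feasible control that stays in a box with all widths at most $M>0$.

**Lemma 3 (Alignment)**

1. *For $r\in[m]$, every subinterval of $I$ of length $4M\varepsilon^{-r}$ contains a complete run of $i_r$ in its interior. This run has length between $\tau_{i_r}$ and $2M$, and $\theta_{i_r}$ falls by at least $\tau_{i_r}-2M\varepsilon$ during it.*
2. *For $0\le k\le m$, every subinterval of $I$ of length $8M\varepsilon^{-k}$ contains times $t^+$ and $t^-$ such that, for all $i\in\{i_1,\dots,i_k\}$,*
$$\theta_i(t^+)\le u_i-\tau_i+10M\varepsilon,\qquad\theta_i(t^-)\ge-l_i+\tau_i-10M\varepsilon .$$

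*Proof* 1. On $I$, the deviation $\theta_{i_r}$ falls at rate $1-\varepsilon^r\ge\frac12$ while $i_r$ is active, and rises at rate $\varepsilon^r$ otherwise. Active periods therefore last at most $2M$, and inactive periods at most $M\varepsilon^{-r}$. Since $4M+M\varepsilon^{-r}<4M\varepsilon^{-r}$, a complete run lies in the interior of the subinterval. It is an inner run, so its length $\rho$ satisfies $\tau_{i_r}\le\rho\le2M$. The deviation falls by $\rho-\varepsilon^r\rho\ge\tau_{i_r}-2M\varepsilon$.

2. Let $s_{k+1}$ be the left end of the subinterval. For $r=k,\dots,1$, let $s_r$ be the end of a complete run of $i_r$ in $[s_{r+1},s_{r+1}+4M\varepsilon^{-r}]$. All these intervals lie in the subinterval, because $\sum_{j=1}^k\varepsilon^{-j}\le2\varepsilon^{-k}$. Put $t^+:=s_1$.

By part 1, $\theta_{i_r}(s_r)\le u_{i_r}-\tau_{i_r}+2M\varepsilon$. Moreover $t^+-s_r\le8M\varepsilon^{-(r-1)}$, and $\theta_{i_r}$ rises at rate at most $\varepsilon^r$. It thus gains at most $8M\varepsilon$ until $t^+$.

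For $t^-$, we proceed backwards from the right end and use the starts of the runs. At the start of such a run, $\theta_{i_r}\ge-l_{i_r}+\tau_{i_r}-2M\varepsilon$. At the earlier time $t^-$, it is smaller by at most $8M\varepsilon$. □

**Lemma 4 (Necessary widths)** *Let $I$ have length at least $20M\varepsilon^{-m}$. Put $F:=\{i_1,\dots,i_{m-1}\}$, $S:=F\cup\{z\}$ and $b:=i_m$. Then*
$$d_b\ge\tau_b-2M\varepsilon,\qquad d_S\ge2\tau_F+\tau_b-20nM\varepsilon .$$

*Proof* By Lemma 3, the central subinterval of $I$ of length $4M\varepsilon^{-m}$ contains a complete run $[p,q)$ of $b$. This gives the first inequality.

Now apply part 2 of Lemma 3 with $k=m-1$, choosing $t^-\in[p-8M\varepsilon^{-k},p]$ and $t^+\in[q,q+8M\varepsilon^{-k}]$. Then $t^+-t^-\le18M\varepsilon^{-k}$. We have $\alpha_S=1-\varepsilon^{k+1}$, and no mode of $S$ is active on $[p,q)$. Hence
$$\theta_S(t^+)-\theta_S(t^-)\ge(q-p)-\varepsilon^{k+1}(t^+-t^-)\ge\tau_b-18M\varepsilon.\tag{B.1}$$
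On the other hand, Lemma 3 and $\theta_z(t^+)-\theta_z(t^-)\le d_z$ give
$$\theta_S(t^+)-\theta_S(t^-)\le d_S-2\tau_F+20kM\varepsilon .\tag{B.2}$$
Comparing (B.1) with (B.2) proves the second inequality. □

### B.2 Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, fix a box and a positive $M\ge\max_id_i$. We assign a test control to each condition. We show that if a feasible rounding of this control stays in the box on a horizon $t_f\ge20M\varepsilon^{-(n-1)}$, then the condition holds up to an error of $20nM\varepsilon$. If the condition is violated, a small $\varepsilon$ therefore gives the required constant control.

*(B1).* Take $m=1$ and $i_1=i$, and apply Lemma 4.

*(B2).* Let $z$ have the shortest up time in $S$. List $S\setminus\{z\}$ as $i_1,\dots,i_{m-1}$ and put $i_m=b$. Lemma 4 applies with $\tau_F=h(S)$.

*(B3).* The condition is trivial for $|S|=1$. Otherwise choose $z$ as before and list $S\setminus\{z\}$ as $i_1,\dots,i_m$. Then $\alpha_S=1$ on the whole horizon, so $\theta_S\ge0$. Lemma 3 with $k=m$ gives
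$$0\le\theta_S(t^+)\le u_S-h(S)+10nM\varepsilon .$$

*(B4).* Use the control from (B3) with $S=[n]$. Then
$$0=\theta_{[n]}(t^-)\ge-l_{[n]}+h([n])-10nM\varepsilon.\qquad\square$$

### B.3 Proof of Corollaries 1 and 2

For Corollary 1, let $\mu:=\min_{\delta\in P(\tau)}\|\delta\|$. Lemma 1, Theorem 1 and monotonicity of the norm show that the supremum is at most $\mu$.

Choose $M$ so that $\|e\|\le\mu$ implies $2e_i\le M$ for all $i$. For a given $\varepsilon$, concatenate the finitely many test controls, each on an interval of length at least $20M\varepsilon^{-(n-1)}$. An optimal rounding $\omega$ of this control stays in the box $l=u=e(\omega)$, whose widths are at most $M$. Applying Lemma 4 on each piece gives $e(\omega)+10nM\varepsilon\mathbf 1\in P(\tau)$. Hence $\|e(\omega)\|\ge\mu-10nM\varepsilon\|\mathbf 1\|$, and we let $\varepsilon\to0$.

For Corollary 2, the upper bound follows from Theorem 3 and the triangle inequality. For the lower bound, take the same concatenation with $M=2\Theta(\tau)$ and a rounding that is optimal for the interval criterion. Put $u_i=\max_t\theta_i(t)$ and $l_i=-\min_t\theta_i(t)$. The value of the criterion is then $\max_id_i\le M$. Lemma 4, applied to the maximizing pair $(S,b)$ from the proof of Theorem 3, gives $\max_id_i\ge2\Theta(\tau)-20nM\varepsilon$. □

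### B.4 Proof of Proposition 1

Put $\delta:=\theta^{\max}$ and $M:=2D\ge2\delta$. On every horizon, each test control has a rounding that satisfies both dwell time constraints and has gap at most $\delta$. We take the horizons as long as needed.

*First bound.* Assume $\delta<\tau$. Use the test control with $z=n$ and $i_r=r$ for $r\in[n-1]$. For small $\varepsilon$, an inactive period of mode $n$ lasts at most $2\delta/(1-2\varepsilon)<2\tau$. If such a period meets $I:=[2\tau,t_f-2\tau]$, then it lies between two runs of mode $n$. It therefore consists of a single run, whose length is at least $D$.

On $I$, the proofs of Lemmas 3 and 4 thus apply with $\tau_1=\dots=\tau_{n-1}=D$; they do not use the up time of $z$. We obtain $2(n-1)\delta\ge(2n-3)D-20nM\varepsilon$, and so $\delta\ge c_nD$.

*Second bound.* Use a test control with $m=2$, $i_1=f$ and $i_2=b$. Fix an integer $K>2nM/\tau+4$. By Lemma 3, an interval $J$ of length $4KM/\varepsilon$ contains $K$ complete runs of $f$ in its interior.

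The modes other than $z$ and $f$ are active in $J$ for a total time of at most $(n-2)M+4KM\varepsilon$, which is at most $nM$ for small $\varepsilon$. So at most $nM/\tau+2$ of their runs meet $J$, and each is adjacent to at most two runs of $f$. Some run of $f$ in $J$ therefore has mode $z$ on both sides. Its length is at least $D$.

Choose such a run in the interval of length $4KM/\varepsilon$ just before an inner run of $b$, and another in the interval of that length just after it. Let $t^-$ be the start of the first and $t^+$ the end of the second. For $S=\{z,f\}$, the estimates (B.1) and (B.2) become
$$\tau-O(\varepsilon)\le\theta_S(t^+)-\theta_S(t^-)\le4\delta-2D+O(\varepsilon).$$
Letting $\varepsilon\to0$ gives $\delta\ge D/2+\tau/4$. □

## C Proof of Theorem 4, Part 2

We adapt the harmonic adversary for online rounding, see [4], by inserting pauses that fill the lookahead window. We may assume that $L$ is a multiple of $\Delta$. Choose $k\le n-1$ that maximizes $\tau_kH_k$. Since $\tau_nH_n\le\tau_{n-1}H_{n-1}+\tau_1/2$, we have $\tau_kH_k\ge\Lambda-\tau_1/2$.

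*Construction.* The horizon consists of $k$ phases $[s_{j-1},s_j)$ with $s_j=j(L+\tau_k)$. During the first $L$ time units of phase $j$, we set $\alpha_n=1$. During the remaining $\tau_k$ units, $\alpha$ is uniform on a set $S_j\subseteq[k]$. If this set is empty, we keep $\alpha_n=1$.

Let $S_1=[k]$. To obtain $S_{j+1}$, delete from $S_j$ all modes that were active in phase $j$. If more than $k-j$ modes remain, delete further ones until exactly $k-j$ remain. This is well defined, because $\omega$ on $[0,s_j)$ depends only on $\alpha$ on $[0,s_j+L)$, which does not involve $S_{j+1}$.

Let $\delta$ be the resulting integrality gap. We may assume $\delta\le\Lambda$, since otherwise there is nothing to prove.

*Size of the sets.* Fix $j$, and let $a\in\{0,\dots,j\}$ be maximal with $|S_{a+1}|=k-a$. By maximality, every mode in $S_{a+1}\setminus S_{j+1}$ was deleted because it became active, and its first activation lies in $[s_a,s_j)$. Apart from at most two of them, namely those active at time $0$ or just before $s_j$, each of these modes has an inner run within this interval. Such a run has length at least $\tau_k$.

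Since $\theta_n(s_j)-\theta_n(s_a)\le2\delta$, mode $n$ is inactive in the interval for at most $(j-a)\tau_k+2\delta$ time units. Consequently,
$$|S_{j+1}|\ge k-j-2\delta/\tau_k-2 .$$

*Conclusion.* Put $m:=\lfloor2\delta/\tau_k\rfloor+3$. If $k>m$, then $S_{k-m+1}$ is nonempty. Any of its modes is inactive throughout the first $k-m$ phases, and its deviation grows by at least $\tau_k/(k-j+1)$ in phase $j$. Hence
$$\delta\ge\tau_k(H_k-H_m).$$
This inequality holds trivially if $k\le m$.

Finally, $m\le5\Lambda/\tau_k$, and $x\mapsto x(1+\ln(5\Lambda/x))$ is increasing on $(0,5\Lambda]$. So $\tau_kH_m\le\tau_1(1+\ln(5\Lambda/\tau_1))$, and
$$\delta\ge\Lambda-\tau_1\Big(\frac32+\ln5+\ln\frac\Lambda{\tau_1}\Big)\ge\Lambda-\tau_1\Big(4+\ln\frac\Lambda{\tau_1}\Big).\qquad\square$$
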